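# Undoing Selection in Sequential Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recorded sequences have often passed an unknown selection process. Earlier work asks which of their dependencies are due to selection. We show that the selection itself can be identified and removed, using one selected distribution. The unselected process is time-invariant, with direct causal relations of bounded lag and $m$ latent states. The acceptance probability may be any positive function of the whole sequence whose rank between two windows is less than $m$. Under an explicit generic condition on the true process alone, we determine all explanations of the data. The unselected process and the selection function are identifiable exactly when a completeness condition holds, which generically means that $m$ is at least the alphabet size. The bound on the rank is sharp. As a consequence, direct relations, selection pairs and population causal effects are identifiable even when every pair of variables is confounded. We also settle generic identifiability for finite-state selection of any size, and prove that a conjunction of latent selection criteria decomposes uniquely. All results follow from one principle: the likelihood of a generic latent chain behaves like a prime under pointwise multiplication.

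## 1 Introduction

Published melodies, filtered text and the records of patients who stay in a study are all generated first and retained afterwards. If $P$ is the law of the generated sequence and $f(x)$ is the probability that $x$ is retained, the data follow

$$Q(x)\propto P(x)f(x). \tag{1}$$

Zheng et al. (2024) argued that $f$ is a mechanism worth discovering in its own right. They proposed conditional independence tests that label pairs of positions as selected, directly related or confounded, under conditions on how these pairs overlap.

Such labels do not say what the selection prefers, or what the data would have been without it. Those questions require separating the two factors in (1). This appears hopeless when a persistent latent state confounds all positions and selection acts on all of them. In that case there is typically no conditional independence to test.

Previous research supports this pessimism. From graphical assumptions alone, a conditional law is recoverable only if its outcome is separated from the selection variable (Bareinboim et al., 2014). Evans and Didelez (2015) showed that marginal independences can restore generic identifiability in certain discrete models. Armen and Evans (2018) and Carey et al. (2025) study constraints and equivalences of selected models, and Chen and Mooij (2026) study identification from ancestral graphs. Other positive results use additive noise, exponential families, linear Gaussian models or tail behavior (Zhang et al., 2016; Kaltenpoth and Vreeken, 2023; Dai et al., 2025; Qiu et al., 2026). The classical identifiability theory of hidden Markov models assumes unselected data (Petrie, 1969; Allman et al., 2009). Products of such models were used by Brown and Hinton (2001), and entrywise products of generic low-rank arrays were studied by Friedenberg et al. (2017) and Oneto and Vannieuwenhoven (2023). To our knowledge, no earlier result separates a latent-state process from a worst-case selection function of bounded rank.

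In this paper, we prove that selection with less memory than the generating process can be undone. Theorem 1 describes every explanation of the data and gives a necessary and sufficient condition for uniqueness. Theorem 2 recovers the full causal model, with no restriction on how the three types of dependence overlap. Theorem 3 treats finite-state selection with any amount of memory. Theorem 4 identifies the number of latent selection criteria, and each of them up to a local factor.

## 2 Preliminaries

We observe $X=(X_1,\dots,X_N)$ over an alphabet $\Sigma$ of size $k\ge2$. Fix a maximal lag $L\ge0$ and a letter $o$, and put $X_t=o$ for $t\le0$. The *context* $c_t\in\Sigma^L$ consists of the last $L$ letters at time $t$. The initial context is $\bar o=o^L$, and reading $a$ changes $c$ to $c\cdot a$.

**Definition 1 (Chain).** A *chain* $h$ of *width* $m$ consists of a row vector $\nu$, real $m\times m$ matrices $M_{c,a}$ and column vectors $\gamma_c$. For a word $x$ of length $t$, put

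$$M(x)=M_{c_0,x_1}\cdots M_{c_{t-1},x_t},\qquad h(x)=\nu M(x)\gamma_{c_t}.$$

The chain is *invertible* if every $M_{c,a}$ is.

**Definition 2 (Source and Criterion).** A *source* $P$ is a chain $(\pi,A,\mathbf 1)$ in which $\pi$ is a probability vector, $A_{c,a}\ge0$ entrywise, and $\sum_aA_{c,a}\mathbf 1=\mathbf 1$. A *criterion* is a chain $(\nu,B,\gamma)$ in which $\nu$ is a probability vector, $B_{c,a}\ge0$, $B_{c,a}\mathbf 1\le\mathbf 1$ and $0\le\gamma_c\le\mathbf 1$.

The entry $A_{c,a}(z,z')$ is the probability of emitting $a$ and moving from latent state $z$ to $z'$. The context carries direct relations, and the latent state carries confounding. An invertible source gives every word positive probability, since $\pi A(x)$ is nonnegative and nonzero.

A criterion reads the sequence, updates its own latent state, and may reject at any step or at the end. Its value is the probability of acceptance.

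In general, a *selection function* is any $f:\Sigma^N\to(0,1]$. A pair $(P,f)$ satisfying (1) *explains* $Q$. The scale of $f$ is never identifiable.

To measure the memory of $f$, fix two *windows* $I<J$, each consisting of $K$ consecutive positions. We require at least $L$ positions between them and at least $L$ after $J$.

**Definition 3 (Rank).** Fixing the coordinates outside $I\cup J$ turns a function on $\Sigma^N$ into a *window matrix*, with rows $x_I$ and columns $x_J$. The *rank* of the function is the largest rank of its window matrices.

A product of factors, none involving both windows, has rank one. A chain of width $n$ has rank at most $n$, even if its matrices are allowed to vary with time. Multiplication by a nowhere-zero function of rank one preserves rank. In particular, this holds for the local factor

$$U(x)=\prod_t u_{c_{t-1},x_t}$$

defined by any nonzero numbers $u_{c,a}$.

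**Definition 4 (Conjugacy and Equivalence).** Invertible chains $h,h'$ are *conjugate* if there are invertible complex matrices $\Theta_c$ and nonzero scalars $u_{c,a}$ such that

$$\Theta_cM'_{c,a}=u_{c,a}M_{c,a}\Theta_{c\cdot a}\quad\text{for all }c,a. \tag{2}$$

They *match at $c$* if, in addition, $\nu'\propto\nu\Theta_{\bar o}$ and $\Theta_c\gamma'_c\propto\gamma_c$. They are *equivalent* if one family $\Theta$ gives a match at every $c$.

Here $\propto$ means equality up to a nonzero scalar. Equivalent chains differ only by $U(x)$ and a function of the final context.

## 3 Identifiability of the Selection Mechanism

When does the product in (1) determine its factors?

We first allow arbitrary selection of low rank (Section 3.1) and derive the consequences for causal structure (Section 3.2). We then turn to selection with large memory or several criteria (Section 3.3), and finally to estimation (Section 3.4). "Almost every" refers to Lebesgue measure on the free parameters.

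### 3.1 Identifiability Under Arbitrary Selection of Low Rank

Fix an integer $q\ge2$ and put $\ell=2L+q+1$.

**Condition 1 (Regularity).** The chain is invertible, has width $m\ge2$, and the matrices

$$r_{v,v'}=M(vo^L)M(v'o^L)^{-1},\qquad v,v'\in\Sigma^q,$$

generate a Zariski dense subgroup of $\mathrm{PGL}_m(\mathbb C)$.

**Condition 2 (Completeness).** For every context $c$, the $k$ vectors $A_{c,a}\mathbf 1$ of the source are linearly independent.

A *tilt* of a source is a family $u_{c,a}>0$ satisfying

$$\sum_a u_{c,a}A_{c,a}\mathbf 1=\mathbf 1\quad\text{for every }c. \tag{3}$$

The matrices $u_{c,a}A_{c,a}$ then define a source with law $UP$.

**Theorem 1.** *Let $(P,f)$ explain $Q$. Suppose that:*

1. *$P$ is a regular source of width $m$;*
2. *$f$ has rank at most $n$, where $n<m$;*
3. *$K\ge K_0(m,n):=2^m\ell\big(\binom{m+n}{n}^2+1\big)$.*

*Let $P'$ be any source of width at most $m$, and let $f'$ be any selection function of rank at most $n$. Then $(P',f')$ explains $Q$ if and only if*

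$$P'=UP\quad\text{and}\quad f'\propto f/U$$

*for a tilt $u$ of $P$. In particular, $Q$ determines $P$, and $f$ up to scale, if and only if $P$ is complete.*

**Proof (Intuition and Sketch).** The complete proof is in Appendices A.2 and A.3. Between the windows, $P$ is a pairing $sb$ of a forward vector and a backward vector. The identity $Pf\propto P'f'$ is linear in the row factors of $f$ and $f'$, and also in their column factors. Cramer's rule therefore lets us replace these arbitrary factors by polynomials in the forward and backward vectors. Regularity extends the identity to complex vectors, where $sb$ can vanish. On that irreducible zero set, either $P'$ or $f'$ must vanish. The second option needs rank at least $m$. The first forces $P'$ to be equivalent to $P$.

**Discussion on Assumptions.** Almost every source of width $m\ge2$ is regular, already for $q=2$. Almost every source is complete if $m\ge k$, and none is if $m<k$ (Lemma 3). No genericity is required of $f$, $f'$ or $P'$. The selection may depend on position and may be chosen with knowledge of $P$.

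The bound $n<m$ is sharp. If $P_2\ne P$ is a positive source of width $m$, then $(P,P_2)$ and $(P_2,P)$ explain the same data.

Regularity cannot be dropped either. On a product alphabet, let $P=P_1P_2$ run two invertible complete sources independently. Then $P$ is invertible and complete. Selection by a third source $P_3$, of the same width and alphabet as $P_2$, has rank below $m$. Yet $P_2$ and $P_3$ can be exchanged.

The width need not be known. Given two regular complete explanations, each with selection rank below its own width, apply the theorem to the wider one. If only invertible competitors are considered, the factor $2^m$ in $K_0$ can be omitted.

**Implications.** Latent memory, usually an obstacle, is what makes recovery possible here. Once the latent dynamics are separated from selection, normalization of the source gives the linear equations (3) for the remaining factor. This last step parallels the use of completeness for endogenous selection by D'Haultfœuille (2010).

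Even when $m<k$, the only ambiguity is a factor of span $L$. Every interaction in $\log f$ between positions more than $L$ apart is therefore identifiable, whatever the alphabet size.

### 3.2 Identifiability of the Causal Structure

Consider the following causal model. A latent Markov chain $C_0,C_1,\dots$ has $m$ states, initial law $\pi$ and transition matrix $T$. The variable $X_t$ depends on $C_t$ and on $X_{t-i}$ for $i$ in an unknown set $\Lambda\subseteq\{1,\dots,L\}$. Thus

$$A_{c,a}=TD_{c,a},\qquad D_{c,a}=\operatorname{diag}\big(\Pr(X_t=a\mid c_{t-1}=c,\ C_t=z)\big)_z.$$

There may be any number of selection variables, independent given $X$. Each has its own parents in $X$ and its own positive acceptance function. A sequence is retained when all of them accept. The model has *degree* at most $\Delta$ if each position shares a selection variable with at most $\Delta$ other positions.

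Call $(X_i,X_j)$ an *effective selection pair* if $\log f$ has a nonzero mixed difference in coordinates $i$ and $j$. For almost all acceptance functions, these are exactly the pairs that share a selection variable.

**Theorem 2.** *Let $m\ge k$, $K=K_0(m,1)$ and $N\ge(2\Delta K+2)K+2L$. For every $\Lambda$ and almost every $(T,D)$, the following holds for all $\pi$ and all selections of degree at most $\Delta$.*

*Any model of this form with at most $m$ states, degree at most $\Delta$ and the same $Q$ has the same $(\pi,T,D)$ up to relabeling of states, and the same $f$ up to scale. Hence the direct relations, the effective selection pairs and all interventional distributions of the unselected population are identifiable.*

**Proof (Intuition and Sketch).** The complete proof is in Appendix A.5. By counting, there are windows between which both selection functions have rank one. Theorem 1 then identifies the source up to changes of basis. Cross ratios of the diagonal matrices $D_{c,a}$ force these changes to be one permutation, by an argument in the spirit of Hu and Shum (2012).

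**Discussion on Assumptions.** Selection pairs may have any span, and $\Delta$ may grow linearly with $N$. A pair may be selected, confounded and directly related at once. Zheng et al. (2024) exclude this, and allow each variable to lie in at most one confounded pair. Their setting does allow continuous variables and time-varying causal mechanisms, which ours does not.

**Implications.** The conclusion includes the numerical mechanisms. Reweighting by $1/f$ restores the population, without an unbiased sample, an intervention or a known graph.

### 3.3 Large Memory and Alternative Representations

Theorem 1 stops at $n=m$ because selection can then imitate a source. Such imitation is usually exceptional.

Let $\mathcal M(m,n)$ consist of the pairs formed by a source of width $m$ and a criterion of width $n$. Call a pair *identifiable* if every pair with no larger widths and the same $Q$ has the same unselected law.

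**Theorem 3.** *Let $m,n\ge1$, and let $N$ be sufficiently large in terms of $m,n,L$.*

1. *If $m>k$, or if $m=k\ne n$, almost every pair in $\mathcal M(m,n)$ is identifiable.*
2. *If $m<k$, almost every pair is not identifiable.*
3. *If $m=n=k$, a nonempty open set of pairs is not identifiable.*

Zheng et al. observed that selection variables can be merged by a logical conjunction without changing the dependence pattern. For criteria with latent memory, the distribution still records the separate parts.

Call a representation $Q\propto Pf_1\cdots f_r\,g$ with positive factors *reduced* if:

- $P$ is a regular complete source;
- each $f_i$ is a regular criterion that is not equivalent to a complete source;
- these $r+1$ chains are pairwise nonconjugate;
- $g$ has rank one.

**Theorem 4.** *Suppose $Q$ has two reduced representations, and $K$ is sufficiently large in terms of $\ell$ and the widths in both. Then they have the same unselected law and the same number of criteria. After reordering, corresponding criteria are equivalent.*

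**Proof (Intuition and Sketch).** Both proofs are in Appendix A.6. The argument for Theorem 1 applies to every regular factor. Each must therefore reappear in the competing product. Widths and normalization then determine which factor is the source.

**Discussion on Assumptions.** The first three requirements hold almost everywhere if $m\ge k$ and all criteria have widths at least two and different from $k$ (Lemma 3). Proposition 1 gives explicit window lengths.

**Implications.** The number of separate goals behind a selection is a property of the observed distribution, provided that each goal has its own latent memory.

### 3.4 Identification Algorithm

Assume the hypotheses of Theorem 1, with $P$ complete and $P\ge\varepsilon$ on $\Sigma^N$ for a known $\varepsilon>0$. Let $\hat Q$ be the empirical law of independent selected sequences.

> **Algorithm 1.**
> 1. For a source $P'$, let $\Phi(P',\hat Q)$ be the sum of the squared minors of order $n+1$ of all window matrices of $\hat Q/P'$.
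> 2. Choose $\hat P$ minimizing $\Phi$ over sources of width $m$ with $P'\ge\varepsilon$.
> 3. Return $\hat P$ and $\hat f=\hat Q/\hat P$.

The parameter set is compact, $\Phi$ is continuous, and $\Phi(P,Q)=0$. Almost surely, every limit point $P'$ of $\hat P$ therefore satisfies $\Phi(P',Q)=0$. Then $Q/P'$ has rank at most $n$, so $P'=P$ by Theorem 1. Thus $\hat P\to P$, and $\hat f$ converges to a multiple of $f$. We do not claim that this procedure is computationally or statistically efficient.

## 4 Conclusion

One selected distribution of sequences can determine both the process that generated them and the rule that retained them. For a regular source and arbitrary selection of lower rank, we found the exact ambiguity and the exact condition under which it disappears.

The results require a time-invariant finite-state source and positive selection on observed variables. Our window lengths are exponential in the worst case. Shorter windows, efficient estimation and hard selection constraints remain open.

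## Appendix A: Proofs

We work over $\mathbb C$ and use standard facts about algebraic groups and representations (Borel, 1991; Fulton and Harris, 1991).

A word $y$ is a *loop* if reading it from $\bar o$ ends at $\bar o$. In that case $M(yw)=M(y)M(w)$ for every word $w$.

If $h$ is regular, the matrices in (2) are unique up to scalars. Indeed, $M'(y)\propto\Theta_{\bar o}^{-1}M(y)\Theta_{\bar o}$ for all loops $y$, and a dense subgroup of $\mathrm{PGL}_m$ has trivial centralizer. This determines $\Theta_{\bar o}$, and then $\Theta_c\propto M(c)^{-1}\Theta_{\bar o}M'(c)$. Consequently, a chain that matches a regular chain at every context is equivalent to it. The formula for loops also shows that conjugacy preserves regularity.

### A.1 The Zero Set of a Matrix Coefficient

Part (b) below is an algebraic version of a lemma of Huang (1999) from complex geometry.

**Lemma 1.** *Let $m\ge2$, let $s$ and $b$ be nonzero row and column vectors, and let $\Gamma$ be invertible.*

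*(a) The function $s\alpha b$ of $\alpha$ generates a prime ideal of $\mathbb C[\mathrm{SL}_m]$. The units of this ring are constants.*

*(b) The set $Z=\{(\alpha,\beta)\in\mathrm{SL}_m^2:s\alpha\Gamma\beta b=0\}$ is irreducible. If $F=\sum_{i=1}^nt_i(\alpha)d_i(\beta)$, with $t_i,d_i$ polynomial, vanishes on $Z$ but not on all of $\mathrm{SL}_m^2$, then $n\ge m$.*

*Proof.* (a) After left and right translation, the function is $\alpha_{11}$. Let $\delta$ be the determinant with $\alpha_{11}$ set to zero. We must show that $\delta-1$ is irreducible.

The polynomial $\delta$ is nonzero, homogeneous of degree $m$, and of degree at most one in each variable. In a nontrivial factorization of $\delta-1$, the two factors would have disjoint variables and nonzero constant terms. A nonconstant monomial of one, times the constant term of the other, would survive in the product. Its degree lies strictly between $0$ and $m$, a contradiction.

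A nowhere-zero polynomial is constant along each coset of a one-parameter group of elementary matrices. These groups generate $\mathrm{SL}_m$, so units are constant.

(b) The substitution $\tilde\alpha=\alpha\Gamma\beta\Gamma^{-1}$ identifies $Z$ with $\{\tilde\alpha:s\tilde\alpha\Gamma b=0\}\times\mathrm{SL}_m$. This is irreducible by (a).

The map $(\alpha,\beta)\mapsto([s\alpha],[\Gamma\beta b])$ is onto $\mathbb P^{m-1}\times\mathbb P^{m-1}$. The image of $\{F\ne0\}$ is therefore dense and constructible, so it contains a nonempty open set $\Omega$.

For each $i$, send $E\in\mathrm{GL}_m$ to the pair formed by row $i$ of $E$ and column $i$ of $E^{-1}$. This map has dense image in $\mathbb P^{m-1}\times\mathbb P^{m-1}$. Since $\mathrm{GL}_m$ is irreducible, some $E$ has all $m$ pairs in $\Omega$.

Lift these pairs to $(\alpha_i,\beta_i)$ with $F(\alpha_i,\beta_i)\ne0$. For $i\ne j$ we have $(\alpha_i,\beta_j)\in Z$. Thus $(F(\alpha_i,\beta_j))_{i,j}$ is an invertible diagonal $m\times m$ matrix whose rank is at most $n$. ∎

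### A.2 Regular Chains Behave Like Primes

**Proposition 1.** *Suppose that*

$$h_1\cdots h_r\,g=h'_1\cdots h'_{r'}\,g'\ne0\quad\text{everywhere on }\Sigma^N, \tag{4}$$

*where the $h_i,h'_j$ are chains and $g,g'$ have rank at most $n$. Let $W,W'$ be the products of the widths on the two sides, and let $w_0$ be the sum of the widths of the noninvertible chains. Assume*

$$K\ge2^{w_0}\ell(R+1),\qquad R=\binom{W+n}{n}\binom{W'+n}{n}.$$

*If $h_1$ is regular of width $m>n$, then for every context $c$ there is a chain $h'$ on the right with both of the following properties:*

1. *Its width is at least $m$.*
2. *If its width equals $m$, or if it is regular, then it has width $m$ and matches $h_1$ at $c$.*

*Proof.* Fix $c$. A subscript $h$ ranges over the chains on both sides.

**Step 1: Reduction to invertible matrices.** Let $Y$ be the set of words of length $\ell$ ending in $o^L$. Start with the empty word $e$. Whenever $\operatorname{rank}M_h(eye)<\operatorname{rank}M_h(e)$ for some $h$ and some $y\in Y$, replace $e$ by $eye$. No rank can increase, so there are at most $w_0$ replacements. At the end, $e$ is a loop and $|e|+\ell\le2^{w_0}\ell$.

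Let $V_h$ be the row space of $M_h(e)$. For $y\in Y$, right multiplication by $M_h(ye)$ maps $V_h$ onto itself. Call this automorphism $\rho_h(y)$, and put $\rho=(\rho_h)_h$. Choose bases of the $V_h$, using the standard basis whenever $V_h$ is the whole space.

Outside the windows, write $o$ everywhere, except that the last $L$ letters spell $c$. Inside them, use

$$x_I=e\,y_1e\cdots y_ie\,o\cdots o,\qquad x_J=o\cdots o\,e\,z_1e\cdots z_je,$$

with blocks $y_1,\dots,y_i,z_1,\dots,z_j\in Y$. These words fit whenever $i,j\le R$. On such a sequence, each chain has value $s_h\Gamma_hb_h$, where

$$s_h=s_h^0\rho_h(y_1)\cdots\rho_h(y_i),\qquad b_h=\rho_h(z_1)\cdots\rho_h(z_j)b_h^0.$$

The vectors $s_h^0,b_h^0$ do not depend on $i,j$. The matrix $\Gamma_h$ represents the middle word $o\cdots oe$ on $V_h$, so it depends on $i,j$ but not on the blocks.

Let $\mathcal R_i$ be the set of resulting tuples $\mathbf s=(s_h)_h$, and $\mathcal C_j$ the set of tuples $\mathbf b=(b_h)_h$. Write $s,\Gamma,b$ for the tensor products over the chains on the left of (4), and $s',\Gamma',b'$ for those over the chains on the right.

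**Step 2: From finitely many words to a group.** We use a dimension argument of the kind known as escape from subvarieties (Eskin et al., 2005). Let $H\subseteq\prod_h\mathrm{GL}(V_h)$ be the Zariski closure of the group generated by $\rho(y)\rho(y')^{-1}$, for $y,y'\in Y$.

Let $\mathcal P$ be the space of functions of $\mathbf s$ that are polynomials of degree at most $n$ in $s$ and at most $n$ in $s'$. It has dimension at most $R$, and $\prod_h\mathrm{GL}(V_h)$ acts on it by substitution. Write $\mathcal V(\cdot)$ for the subspace vanishing on a set.

Since $\mathcal R_{i+1}=\bigcup_y\mathcal R_i\rho(y)$, we have

$$\mathcal V(\mathcal R_{i+1})\subseteq\mathcal V(\mathcal R_i\rho(y)),\qquad \dim\mathcal V(\mathcal R_i\rho(y))=\dim\mathcal V(\mathcal R_i).$$

Also $\dim\mathcal V(\mathcal R_0)<R$. Hence the dimensions at $i$ and $i+1$ agree for some $i<R$. For this $i$, the space $\mathcal V(\mathcal R_i\rho(y))$ does not depend on $y$. So every generator of $H$ stabilizes $\mathcal V(\mathcal R_i)$, and therefore $H$ does.

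Put $\mathcal R=\mathcal R_i$. We have shown that **a member of $\mathcal P$ vanishing on $\mathcal R$ vanishes on $\mathcal RH$.**

For columns, the same argument gives $j<R$ with $\mathcal V(\mathcal C_{j+1})=\mathcal V(\rho(y)\mathcal C_j)$ for every $y$. This space is again stabilized by every $\rho(y)\rho(y')^{-1}$. So the corresponding statement holds for $\mathcal C=\mathcal C_{j+1}$ and $H\mathcal C$.

**Step 3: Replacing selection by polynomials.** Factor the window matrices as $g=t(x_I)\cdot d(x_J)$ and $g'=t'(x_I)\cdot d'(x_J)$, with vectors in $\mathbb C^n$. Choose one word for each element of $\mathcal R$ and of $\mathcal C$. Then (4) gives

$$(s\Gamma b)(t\cdot d)=(s'\Gamma'b')(t'\cdot d') \tag{5}$$

on $\mathcal R\times\mathcal C$, with both sides nonzero.

Regard (5) as a homogeneous linear system in $(t,t')$, with one equation for each $\mathbf b\in\mathcal C$. Its matrix $G(\mathbf s)$ has $n$ columns linear in $s$ and $n$ columns linear in $s'$. All its minors belong to $\mathcal P$. By Step 2, its maximal rank on $\mathcal RH$ is attained at some $\mathbf s^*\in\mathcal R$.

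Choose a largest square block $G_{11}$ that is invertible at $\mathbf s^*$, and let $G_{12}$ be the rest of the same rows. Split the given kernel vector at $\mathbf s^*$ accordingly as $(v_1,v_2)$. Define

$$v(\mathbf s)=\frac{\big(-\operatorname{adj}(G_{11}(\mathbf s))\,G_{12}(\mathbf s)v_2,\ \ \det(G_{11}(\mathbf s))\,v_2\big)}{\det G_{11}(\mathbf s^*)}.$$

This vector is polynomial in $\mathbf s$ and equals $(v_1,v_2)$ at $\mathbf s^*$. Each entry of $G(\mathbf s)v(\mathbf s)$ is a linear combination of minors bordering $G_{11}$, so it vanishes on $\mathcal RH$. We have thus obtained polynomial $t,t'$ for which (5) holds on $\mathcal RH\times\mathcal C$.

Now regard (5) as a system in $(d,d')$, with one equation for each $\mathbf s\in\mathcal RH$. The same construction applies, since the number of equations played no role. It gives $\mathbf b^*\in\mathcal C$ and polynomial $d,d'$ that keep their original values at $\mathbf b^*$.

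Consequently (5) holds on $\mathcal RH\times H\mathcal C$ with polynomial $t,t',d,d'$, and both sides are nonzero at $(\mathbf s^*,\mathbf b^*)$.

**Step 4: Locating the factor.** Write $M$ for the matrices of $h_1$. The words $vo^{2L+1}$, with $v\in\Sigma^q$, belong to $Y$. So the projection of $H$ to the component $h_1$ contains every $r_{v,v'}$. By regularity, $H$ maps onto $\mathrm{PGL}_m$, and its Lie algebra $\mathfrak h$ maps onto $\mathfrak{pgl}_m$.

Take a Levi decomposition of $\mathfrak h$ into its radical and simple factors. Any surjection from $\mathfrak h$ onto a simple Lie algebra is an isomorphism on one simple factor, and kills the radical and the other factors. Let $\mathfrak s$ be the factor that survives for $h_1$. Its action on $V_{h_1}$ identifies it with $\mathfrak{sl}_m$.

Since $\mathrm{SL}_m$ is simply connected, we obtain an algebraic homomorphism $\sigma=(\sigma_h)_h:\mathrm{SL}_m\to H$ with $\sigma_{h_1}(\alpha)=\alpha$.

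Evaluate (5) at $(\mathbf s^*\sigma(\alpha),\sigma(\beta)\mathbf b^*)$. Each chain contributes a factor

$$\varphi_h(\alpha,\beta)=s_h^*\sigma_h(\alpha)\Gamma_h\sigma_h(\beta)b_h^*,$$

and every factor in (5) is nonzero at $(1,1)$. The zero set $Z$ of $\varphi_{h_1}$ is irreducible by Lemma 1(b), so some factor on the right vanishes on $Z$. By the same lemma and $n<m$, this factor is not $t'\cdot d'$. It is therefore $\varphi_{h'}$ for a chain $h'$ on the right.

Put $\psi=\varphi_{h_1}(\cdot,1)$ and $\psi'=\varphi_{h'}(\cdot,1)$. The function $\psi'$ vanishes on the nonempty zero set of $\psi$, and $\psi'(1)\ne0$. Hence $\sigma_{h'}$ is nontrivial, which implies $\dim V_{h'}\ge m$. This proves property 1.

If $h'$ is regular of width $m'$, then $\mathfrak h$ maps onto $\mathfrak{pgl}_{m'}$ without killing $\mathfrak s$. Thus $m'=m$. It remains to prove a match when $h'$ has width $m$.

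**Step 5: Recovering the matrices.** Write $(\nu',M',\gamma')$ for $h'$. Since $V_{h'}$ is the whole space, every $M'(y)$ with $y\in Y$ is invertible. Each pair $(\tilde c,a)$ is traversed by the word $\tilde c\,a\,o^{L+q}\in Y$. So $h'$ is invertible.

A nontrivial homomorphism $\mathrm{SL}_m\to\mathrm{GL}_m$ is an isomorphism onto $\mathrm{SL}_m$. By Lemma 1(a), both $\psi$ and $\psi'$ are therefore prime. The Nullstellensatz gives $\psi\mid\psi'$, so $\psi'\propto\psi$.

Nonzero matrix coefficients of inequivalent irreducible representations are linearly independent. Hence $\sigma_{h'}(\alpha)=\Theta^{-1}\alpha\Theta$ for some $\Theta$. Since $\mathrm{SL}_m$ spans all matrices, $\psi'\propto\psi$ now gives

$$s^*_{h'}\propto s^*_{h_1}\Theta,\qquad \Theta\Gamma_{h'}b^*_{h'}\propto\Gamma_{h_1}b^*_{h_1}. \tag{6}$$

The two maps $\mathfrak h\to\mathfrak{pgl}_m$ given by $h_1$ and $h'$ kill the radical and all simple factors except $\mathfrak s$. The image of the identity component of $H$ in $\mathrm{PGL}_m^2$ is thus the graph of conjugation by $\Theta$. This graph is its own normalizer, because $\mathrm{PGL}_m$ has trivial center. It therefore contains the image of all of $H$, and

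$$M'(y)M'(y')^{-1}\propto\Theta^{-1}M(y)M(y')^{-1}\Theta\qquad(y,y'\in Y). \tag{7}$$

Apply (7) to the words $vo^{2L+1}$, and then to the words $ovo^{2L}$. This shows that $M(o)$ and $\Theta M'(o)\Theta^{-1}$ conjugate every $r_{v,v'}$ in the same way, up to scalars. By regularity, $M'(o)\propto\Theta^{-1}M(o)\Theta$.

Taking $y'=o^\ell$ in (7) gives $M'(y)\propto\Theta^{-1}M(y)\Theta$ for $y\in Y$. Padding with $o$ and cancelling extends this to shorter loops.

For every context $\tilde c$, define $\Theta_{\tilde c}=M(\tilde c)^{-1}\Theta M'(\tilde c)$. Then $\Theta_{\bar o}\propto\Theta$. The identity

$$M(\tilde c)\,M_{\tilde c,a}\,M(\tilde c\cdot a)^{-1}=M(\tilde c\,a\,o^L)\,M\big((\tilde c\cdot a)\,o^L\big)^{-1}$$

holds for both $M$ and $M'$. Its right side involves only loops of length at most $\ell$. Comparing the two versions yields (2).

Finally, take the sequence belonging to $(\mathbf s^*,\mathbf b^*)$ and split it as $w_1w_2$ just before the middle word. Then $w_1$ is a loop, and

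$$s^*_{h_1}=\nu M(w_1),\qquad \Gamma_{h_1}b^*_{h_1}=M(w_2)\gamma_c.$$

The same formulas hold for $h'$. Substitute (2) into (6) and cancel the invertible matrices $M(w_1)$ and $M(w_2)$. We obtain $\nu'\propto\nu\Theta_{\bar o}$ and $\Theta_c\gamma'_c\propto\gamma_c$. ∎

### A.3 Proof of Theorem 1

**Lemma 2.** *If sources $P,P'$ are equivalent, we may take $\Theta_c\mathbf 1=\mathbf 1$ and $\pi'=\pi\Theta_{\bar o}$. Then $u$ in (2) is a tilt and $P'=UP$. If $P$ is complete, then $u\equiv1$.*

*Proof.* Rescale the matrices so that $\Theta_c\mathbf 1=\mathbf 1$. Multiplying $\pi'\propto\pi\Theta_{\bar o}$ by $\mathbf 1$ shows that the scalar is one. Telescoping (2) gives $P'=UP$ on all words.

Both laws are positive, so $u_{c,a}=U(ca)/U(c)>0$. Applying (2) to $\mathbf 1$ and summing over $a$ gives (3). Under completeness, the only solution of (3) is $u\equiv1$. ∎

Suppose $(P',f')$ explains $Q$, so that $Pf=P'\cdot\lambda f'$ for a constant $\lambda>0$. Proposition 1 applies with $W=m$, $W'\le m$ and $w_0\le m$. It shows that $P'$ has width $m$ and matches $P$ at every context. The sources are therefore equivalent. Lemma 2 gives $P'=UP$, and hence $f'\propto f/U$.

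Conversely, each tilt gives a source $UP$ of width $m$, and $f/U$ has the same rank as $f$. After scaling $f/U$ into $(0,1]$, this pair explains $Q$.

If $P$ is not complete, a small multiple of a linear dependence can be added to the solution $u\equiv1$ of (3). The resulting tilt changes the law of the first $L+1$ letters, because $P$ is positive. ∎

### A.4 Genericity

**Lemma 3.** *Fix the widths, all at least two.*

*(a) Almost every source and almost every criterion is regular. If $m\ge k$, almost every source is complete. The statements for sources also hold within the family of Section 3.2, for every $\Lambda$.*

*(b) Almost every pair of such chains is nonconjugate.*

*(c) Almost no criterion of width greater than $k$ is equivalent to a source. No chain of width less than $k$ is equivalent to a complete source.*

*Proof.* Each parameter space is a convex polytope. A polynomial that is nonzero at one of its points is nonzero almost everywhere on it.

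(a) We first exhibit a regular chain with matrices $TD_a$, which belong to all these families. Take $T=\frac12(\mathrm{Id}+\mathbf 1\mathbf 1^\top/m)$. Neither $T$ nor its inverse has a zero entry. Choose a letter $b\ne o$ and positive emission probabilities such that $E=D_bD_o^{-1}$ has distinct primes on its diagonal.

The ratios obtained from the words $bo$, $ob$ and $oo$, padded to length $q$, include two matrices that are simultaneously conjugate to $E$ and $TET^{-1}$. The powers of $E$ are dense in the diagonal torus. The Lie algebra of the closed group generated by these two matrices therefore contains all diagonal matrices, and is stable under the torus. It also contains $Te_1e_1^\top T^{-1}$, which has no zero entry. Decomposing this matrix into torus weights gives every off-diagonal matrix unit. So the group is $\mathrm{GL}_m$.

At this point, the following conditions hold:

- All matrices of the chain are invertible.
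- Finitely many fixed products of the operators $\operatorname{Ad}(r_{v,v'})$ span $\operatorname{End}(\mathfrak{sl}_m)$, by Burnside's theorem.
- No positive power of one fixed ratio is scalar.

After clearing denominators, they follow from the nonvanishing of countably many polynomials. They therefore hold almost everywhere. They imply regularity, since the Lie algebra of the closure in $\mathrm{PGL}_m$ is then a nonzero invariant subspace of an irreducible representation.

For completeness, take $T$ invertible and an $m\times k$ emission matrix of rank $k$. The required minors are nonzero at this point.

(b) The quantity $(\operatorname{tr}M_{\bar o,o})^m/\det M_{\bar o,o}$ is a nonconstant conjugacy invariant, and the two chains have separate parameters.

(c) If a criterion is equivalent to a source, applying (2) to $\mathbf 1$ and summing shows that $\gamma_c$ lies in the span of the $k$ vectors $B_{c,a}\gamma_{c\cdot a}$. In dimension greater than $k$, these $k+1$ vectors are independent almost everywhere. For a witness, take $\gamma_c=\mathbf 1$ and choose the row sums of the $B_{c,a}$ suitably. The last claim holds because completeness requires width at least $k$. ∎

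### A.5 Proof of Theorem 2

Fix a competing model, whose parameters we mark by primes. Let $I$ be the first $K$ positions. In the two models together, at most $2\Delta K$ other positions share a selection variable with a position of $I$. The bound on $N$ leaves room for $2\Delta K+1$ disjoint admissible windows $J$, so one of them avoids all these positions. For that choice, both selection functions have rank one.

By Lemma 3 we may assume that the true source is regular and complete. Appendix A.3 gives $f'\propto f$, $\pi'=\pi\Theta_{\bar o}$ and

$$\Theta_cT'D'_{c,a}=TD_{c,a}\Theta_{c\cdot a},\qquad\Theta_c\mathbf 1=\mathbf 1,$$

with all matrices invertible. Put $\Psi_c=T^{-1}\Theta_cT'$. Then $\Psi_c\mathbf 1=\mathbf 1$ and

$$\Psi_cD'_{c,a}=D_{c,a}\Theta_{c\cdot a},\qquad \Psi_c=\sum_aD_{c,a}\Theta_{c\cdot a}. \tag{8}$$

Suppose $L\ge1$ and $L\notin\Lambda$. The second equation shows that $\Psi_c$ ignores the oldest letter of $c$. The same is then true of $\Theta_c$ and, by the first equation, of $D'_{c,a}$. So we can decrease $L$ in (8), and may assume that $L=0$ or $L\in\Lambda$.

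*Case $L=0$.* Here $\Psi=\Theta$ and $\Theta D'_a=D_a\Theta$. Almost everywhere, $D_o$ has distinct diagonal entries. Each column of $\Theta$ then has exactly one nonzero entry. Since $\Theta$ is invertible with row sums one, it is a permutation matrix.

*Case $L\in\Lambda$.* Write $c=bw$ with $b$ a letter, so that $c\cdot a=wa$. Entrywise, (8) reads

$$\Psi_{bw}(i,j)\,D'_{bw,a}(j)=D_{bw,a}(i)\,\Theta_{wa}(i,j).$$

For fixed $w$, all the matrices $\Psi_{bw}$ and $\Theta_{wa}$ therefore have the same support. Fix $b\ne o$. If $(i,j)$ lies in this support, the cross ratio

$$\frac{D_{ow,o}(i)\,D_{bw,b}(i)}{D_{ow,b}(i)\,D_{bw,o}(i)}$$

equals the corresponding cross ratio of $D'$ at $j$. Almost everywhere, these numbers are distinct for distinct $i$. Each column of the support thus has one entry, and all these matrices equal one permutation matrix $\Pi_w$.

Almost everywhere, the entries of $T$ are also distinct. The equation $T'=\Theta_c^{-1}T\Psi_c$ then determines the pair of permutations $(\Theta_c,\Psi_c)$, independently of $c$. So all $\Pi_w$ coincide.

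In both cases, one permutation $\Pi$ satisfies $\pi'=\pi\Pi$, $T'=\Pi^{-1}T\Pi$ and $D'_{c,a}=\Pi^{-1}D_{c,a}\Pi$. These mechanisms determine the direct relations and, by truncated factorization, all interventional laws. The function $f$ determines the effective selection pairs. ∎

### A.6 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Take $q=2$, and take $N$ large enough to contain the windows required by Theorem 1 and Proposition 1.

*Part 1.* Almost everywhere, $P$ is regular and complete and $f$ is positive. If $n<m$, apply Theorem 1. Otherwise, Lemma 3 lets us assume that $f$ is regular and not conjugate to $P$. For a competitor, apply Proposition 1 to $Pf=P'f'\lambda$, with $g=1$ and $g'=\lambda$.

Suppose $n>m$. Only $f'$ can be wide enough to be the partner of $f$. So $f'$ is equivalent to $f$, and is regular of width $n$. By property 2, it cannot be the partner of $P$ at any context. Thus $P'$ is equivalent to $P$.

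Suppose $n=m$, so that $n>k$. At each context, each of $P,f$ matches one of $P',f'$. No chain is conjugate to both $P$ and $f$. The matches therefore form one bijection, independent of the context, and matched chains are equivalent. By Lemma 3(c), almost everywhere $P'$ cannot be equivalent to $f$. So it is equivalent to $P$.

In both cases Lemma 2 gives $P'=P$.

*Part 2.* Almost everywhere $P$ is positive. Since $m<k$, it has a nontrivial tilt $u$, and $UP\ne P$. Replace $A_{c,a}$ by $u_{c,a}A_{c,a}$ and $B_{c,a}$ by $\eta B_{c,a}/u_{c,a}$, where $\eta=\min u$. The new pair lies in $\mathcal M(m,n)$ and has the same $Q$.

*Part 3.* Take positive complete sources $P_1,P_2$ of width $k$ with different laws for $X_1$, and view $P_2$ as a criterion. For every pair $(P,f)$ near $(P_1,P_2)$, the square systems

$$\sum_au_{c,a}B_{c,a}\gamma_{c\cdot a}=\gamma_c$$

have positive solutions near $u\equiv1$. With $G_c=\operatorname{diag}(\gamma_c)$, define a source by

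$$A'_{c,a}=u_{c,a}G_c^{-1}B_{c,a}G_{c\cdot a},\qquad \pi'=\nu G_{\bar o}/(\nu\gamma_{\bar o}).$$

Then $P'\propto Uf$. For small $\eta>0$, the criterion $f'=(\pi,\eta A/u,\mathbf 1)$ satisfies $f'\propto P/U$. Hence $P'f'\propto Pf$. However, $P'$ is near $P_2$ while $P$ is near $P_1$. ∎

**Proof of Theorem 4.** Equate the two representations, absorbing the constant into $g'$. Apply Proposition 1 with $n=1$ to each chain on either side. At every context, that chain matches a chain on the other side.

Matched chains are conjugate. By pairwise nonconjugacy, the partner is unique and does not depend on the context. We thus obtain a bijection between the two lists under which corresponding chains are equivalent.

The complete source $P'$ is not equivalent to any $f_i$, so its partner is $P$. Lemma 2 gives $P'=P$. The remaining pairs are the criteria. ∎
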